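# Exact Identification of Perturbed Sampled-Data Linear Systems without Independence: A Sharp Dimension Threshold and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental-variable estimators identify a perturbed system exactly when the disturbance is uncorrelated with the instrument. This paper replaces that requirement by a property of the disturbance alone, its dimension per sample. The plant is a sampled single-input single-output linear system of known order without pole-zero cancellations. Its control signal, which may come from any controller and may grow exponentially, passes through one fixed dithered quantizer with an arbitrarily small step. One estimation law is proved to converge to the true parameters for every bounded disturbance of dimension below $1/2$, however it depends on the input and output. At dimension $1/2$, no deterministic scheme with bounded input can do so. For disturbances produced by an unknown $C^s$ exosystem with $d$ states, the worst-case error after $T$ samples has exact order $T^{-s/d}$. A second law, based on exhaustive search, attains this order and converges exponentially for disturbances produced by unknown polynomial differential equations. Extensions cover indirect adaptive control and, with bounded trajectories and a smaller threshold, a class of polynomial plants.

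## I. Introduction

An indirect adaptive controller is computed from estimates of the plant parameters, so its final performance depends on whether these estimates become exact. Under a non-vanishing disturbance, standard estimators guarantee only a bounded error [2]. If nothing but a bound on the disturbance is assumed, a nonzero worst-case error is unavoidable [3]. Exact identification therefore needs a restriction on the disturbance. Three kinds are in common use.

**R1. Independence.** The disturbance is uncorrelated with an instrumental variable (IV) or a probing signal [4]–[6]. Glushchenko and Lastochkin [1] combined instruments with dynamic regressor extension and mixing (DREM) [7] and obtained an exact online law of this kind. Their later laws need no instrument. They reach an arbitrarily small error when sufficiently many regressor entries are independent of the disturbance [8].

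**R2. Internal model.** The disturbance is generated by an exosystem of known structure [9].

**R3. Sparsity.** The disturbance vanishes most of the time. For autonomous systems with measured state, Kim and Lavaei [10] obtain exact recovery in finite time when nondegenerate attacks occur at random instants with probability below $1/2$.

A relay force switched by the plant's own signals can violate all three restrictions. The aim behind [1], exact identification with neither a disturbance model nor an independent regressor, thus leads to a more basic question: *how complicated may a disturbance be, if it is allowed to depend on everything in the loop?*

This paper gives a sharp answer for sampled plants of known order without pole-zero cancellations. Complexity is measured by a number $\dim w\in[0,1]$, and all disturbances are bounded.

**P1)** One fixed dither and one law give exact convergence for all disturbances with $\dim w<1/2$, in every loop whose input grows at most exponentially. For fixed order and bounded signals, each estimate takes polynomial time.

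**P2)** No deterministic scheme with bounded input is exact for all disturbances with $\dim w\le 1/2$.

**P3)** For unknown, possibly chaotic, $C^s$ exosystems with $d$ states, the optimal worst-case error of such schemes has order $T^{-s/d}$. For polynomial exosystems it decays at least exponentially.

**P4)** When $\dim w<1/2$, the resulting certainty-equivalence controller stabilizes the plant, even if it is unstable and non-minimum-phase. With a slowly vanishing quantizer step, it recovers the ideal closed-loop trajectory.

The design has two parts. A dithered quantizer [11] fixes the fine digits of the input, whatever the controller does. The estimator then looks for parameters whose residual can be compressed. Wrong parameters leave those digits in the residual and so fail this test.

Selection by description length goes back to Rissanen [12]. The counting argument is related to compression-based sensing [13] and to signal separation under box-dimension constraints [14]. Those works use a random or generic measurement matrix, whereas here the regressor is produced by feedback and is influenced by the disturbance. Estimation in chaotic noise by minimizing the phase-space volume of a residual was proposed in [15]. Identifiability from generic experiments is known for finitely parametrized analytic models [16]. The dimension below is a variant of metric mean dimension [17]. To my knowledge, P1–P4 are new.

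Section II states the problem, and Section III shows the limitation of instruments. Section IV contains the results and their proofs. Section V gives an example.

**Notation and Definitions.** Logarithms are to base 2, $|\cdot|_p$ is the $\ell_p$ norm, and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ carries the sup-metric. Positive constants $C$ may change from line to line and do not depend on time.

**Definition 1.** For a bounded sequence $w$, let $N_w(L,\varepsilon)$ be the least number of sup-norm balls of radius $\varepsilon$ that cover all windows $(w_{k+1},\dots,w_{k+L})$, $k\ge0$. The *dimension* of $w$ is
$$\dim w=\limsup_{\ell\to\infty}\frac{\log N_w(\ell^2,2^{-\ell})}{\ell^3}\in[0,1].$$

Storing $\ell^2$ samples with $\ell$ binary digits each takes about $\ell^3$ bits. The dimension is the fraction of these bits that is needed.

**Definition 2.** An *exosystem* is a pair of Lipschitz maps $F:\mathbb T^d\to\mathbb R^d$ and $\psi:\mathbb T^d\to\mathbb R$. It *generates* $w$ if, for some initial state,
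$$\xi_{k+1}=\xi_k+F(\xi_k),\qquad w_k=\psi(\xi_k).$$
For positive integers $d,s,\Lambda$, the class $\mathcal E(d,s,\Lambda)$ consists of the $C^s$ exosystems whose partial derivatives of orders $0,\dots,s$ are bounded by $\Lambda$.

## II. Problem Statement

Consider the plant
$$y(t)=G\left(\tfrac{d}{dt}\right)[u(t)+f(t)],\qquad y_k=y(kh)+\nu_k,\tag{1}$$
where $G$ is strictly proper of order $n$, $f$ is a disturbance, and $\nu$ is a measurement error. The input equals $u_k$ on $[kh,(k+1)h)$, and the records start at $k=1-n$.

Let $q$ be the unit delay. The Cayley–Hamilton theorem gives, for $k\ge1$,
$$A(q)y_k=B(q)u_k+w_k,\qquad\text{that is,}\qquad y_k=\varphi_k^\top\theta+w_k.\tag{2}$$
Here $A(q)=1+\sum_{i=1}^na_iq^i$, $B(q)=\sum_{i=1}^nb_iq^i$, and
$$\theta=(a_1,\dots,a_n,b_1,\dots,b_n)^\top,\qquad \varphi_k=(-y_{k-1},\dots,-y_{k-n},u_{k-1},\dots,u_{k-n})^\top.$$
For a bounded kernel $g$ determined by the plant,
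$$w_k=A(q)\nu_k+\int_0^{nh}g(t)f(kh-t)\,dt.\tag{3}$$

**Assumption 1.** The order $n$ is known, the polynomials $z^nA(1/z)$ and $z^nB(1/z)$ are coprime, and $w$ is bounded.

No bounds on $\theta$ or $w$ are known, and stability is not assumed. Every condition on $w$ refers to the sequence that actually occurs in the loop.

**Goal:** to construct a small modification of the control signal and estimates $\hat\theta_T$, computed from the data up to time $T$, such that
$$\tilde\theta_T:=\hat\theta_T-\theta\to0\quad\text{as }T\to\infty,\tag{4}$$
with no independence condition on $w$.

**Remark 1.** Suppose $G$ has no cancellations and the imaginary parts of its poles lie in $(-\pi/h,\pi/h)$. Then coprimeness holds, and the principal matrix logarithm expresses the coefficients of $G$ as locally Lipschitz functions of $\theta$. The upper bounds below then apply to the continuous-time parameters too.

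**Remark 2.** Let $f$ and $\nu$ be $C^s$ outputs of a bounded solution of an autonomous $C^s$ differential equation in $\mathbb R^d$. Rescale the solution into $[1/3,2/3]^d$, and multiply the vector field and outputs by a fixed smooth cutoff. The time-$h$ map and (3) then show that $w$ is generated by a member of some $\mathcal E(d,s,\Lambda)$.

## III. The Limitation of the IV Approach

An IV estimate solves
$$\sum_{k\le T}\alpha_{T,k}\,\zeta_k\,(y_k-\varphi_k^\top\hat\theta_T)=0,\qquad\alpha_{T,k}\ge0,\tag{5}$$
where $\zeta_k\in\mathbb R^{2n}$ is computed before $y_k$ is measured. The weights cover the sampled versions of the sliding window and averaging in [1]. Mixing does not change the solution of (5).

**Proposition 1.** For every instrument and every $\varepsilon>0$, some disturbance with values $\pm\varepsilon$ gives
$$|\tilde\theta_T|_1\ge\varepsilon\big/\max_{k\le T}|\varphi_k|_\infty$$
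whenever (5) is nonsingular. It is generated by a $C^\infty$ exosystem on $\mathbb T^1$ that depends only on $\varepsilon$.

*Proof.* Take $w_k=\varepsilon\operatorname{sign}\zeta_{k,1}$, with $\operatorname{sign}0=1$. The first row of (5) becomes
$$\sum_k\alpha_{T,k}\zeta_{k,1}\varphi_k^\top\tilde\theta_T=\varepsilon\sum_k\alpha_{T,k}|\zeta_{k,1}|.$$
The last sum is positive by nonsingularity, and the bound follows.

Let $I_+=[1/5,2/5]$ and $I_-=[3/5,4/5]$. Choose smooth periodic $F,\psi$ with $F(\xi)=4\xi$ and $\psi=\pm\varepsilon$ on $I_\pm$. Each interval is mapped onto the circle. By compactness, every sequence of signs occurs for some initial state. ∎

Thus, as long as the signals stay bounded, no choice of instrument makes (5) exact for even this one exosystem.

## IV. Main Result

Subsection A describes disturbances of low dimension, and Subsection B proves the basic inequality. Subsections C and D present the two estimation laws. Subsection E gives the matching lower bounds. Subsections F and G contain the extensions.

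### A. Disturbances of low dimension

**Proposition 2.** The following statements hold for bounded sequences.

**S1)** If $w$ takes finitely many values or is generated by an exosystem, then $\dim w=0$.

**S2)** If every window of length $L$ has at most $\beta L+o(L)$ nonzero entries, then $\dim w\le\beta$. The same bound holds if $\nu=0$ and $f$ takes finitely many values, with at most $\beta L+o(L)$ jumps in any $L$ sampling periods.

**S3)** Suppose $w$ extends to a bounded two-sided sequence whose distributional spectrum lies in a closed set of normalized measure $\beta$. Then $\dim w\le\beta$.

**S4)** For a Lipschitz function $\Psi$, $\dim\Psi(w,w')\le\dim w+\dim w'$. An exponentially stable linear filter does not increase dimension.

*Proof.* Multiplying the covering radius by a constant changes $\log N_w$ by $O(L)$. This is negligible when $L=\ell^2$.

S1) A finite alphabet gives $\log N_w=O(L)$. For an exosystem, the state known to accuracy $2^{-\ell}C^{-L}$ determines the next $L$ outputs to accuracy $2^{-\ell}$. Hence
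$$\log N_w(L,2^{-\ell})\le d\ell+CL.\tag{6}$$

S2) In the first case, specify the support with $L$ bits and each nonzero value with $\ell+O(1)$ bits. In the second, specify the successive values of $f$ and each jump time to accuracy $2^{-\ell}/L$. This takes $\ell+O(\log L)$ bits per jump. By (3), it determines the window to accuracy $O(2^{-\ell})$.

S3) Fix $\beta'>\beta$. Cover a neighborhood of the spectrum by a symmetric finite union of arcs of measure below $\beta'$. Take an even Gevrey cutoff that equals one near the spectrum, is supported in these arcs, and has Fourier coefficients $|\chi_j|\le Ce^{-|j|^{2/3}}$. Then $w=\chi*w$.

Enlarge a window of length $\ell^2$ by $O(\ell^{3/2})$ samples on each side, and extend it periodically to a sequence $\bar w$. On the original window, $|w-\chi*\bar w|\le2^{-\ell}$. The sequences $\chi*\bar w$ are uniformly bounded and lie in a fixed space of dimension at most $\beta'\ell^2+o(\ell^2)$. A bounded ball in a $j$-dimensional normed space is covered by $(C2^\ell)^j$ balls of radius $2^{-\ell}$. Hence $\dim w\le\beta'$.

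S4) For the first claim, take products of covers. For the second, an output window is determined to accuracy $O(2^{-\ell})$ by the corresponding input window and $O(\ell)$ earlier samples, all known to accuracy $2^{-\ell}$. The earlier samples cost $O(\ell^2)$ bits. ∎

For example, a sum of a Lorenz signal, an arbitrary binary sequence, outliers in 10% of every long window, and any bounded signal confined to 30% of the Nyquist band has dimension at most $0.4$.

### B. Generation of the input and the basic inequality

Let $v_k$ be the control requested by an arbitrary controller. Fix nonincreasing steps $\eta_k>0$ and a sequence $\omega=(\omega_k)$ in $[0,1)$. The applied input is
$$u_k=\eta_k\left(\omega_k+\operatorname{round}(v_k/\eta_k-\omega_k)\right).\tag{7}$$
Thus $|u_k-v_k|\le\eta_k/2$, and $u_k/\eta_k\equiv\omega_k\pmod 1$ for every $v_k$.

"Almost every $\omega$" refers to product Lebesgue measure. Except in Corollary 1, the exceptional set does not depend on the plant, the controller or the disturbance. One sequence $\omega$ can therefore be fixed once, and the disturbance may depend on all of it.

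Before choosing $\omega$, fix *bit budgets* $1\le R_T\le T$ and nonempty *codebooks* $\mathcal C_T\subset\mathbb R^T$ with
$$\#\mathcal C_T\le2^{(R_T+2)T}.\tag{8}$$
Define the residual and the distance to the codebook by
$$e_k(\vartheta)=y_k-\varphi_k^\top\vartheta,\qquad \mathcal D_T(x)=T^{-1/2}\min_{c\in\mathcal C_T}|(x_1,\dots,x_T)-c|_2.$$
Let $\mu_T$ be the least integer $\mu\ge2$ such that $|u_k|\le\eta_T\mu^T$ for all $k<T$, and put
$$\Gamma_T=4^{R_T}\mu_T^{12n+4}/\eta_T.$$
For a constant step and an input of at most exponential growth, $\Gamma_T=O(4^{R_T})$.

For $P(q)=\sum_{i=1}^{2n}p_iq^i$, write $Pu=(P(q)u_k)_{n<k\le T}$. Let $V(c,c')\subset\mathbb R^{T-n}$ be the span of the vectors $(c_{k-i})_{n<k\le T}$ and $(c'_{k-i})_{n<k\le T}$, $0\le i\le n$.

**Lemma 1.** For almost every $\omega$ there is $K<\infty$ such that
$$\operatorname{dist}_2\big(Pu,V(c,c')\big)\ge\frac{\sqrt T\,|p|_1}{K\Gamma_T}\tag{9}$$
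for all $T\ge10n+4$, all inputs (7), all $P$, and all $c,c'\in\mathcal C_T$.

*Proof.* Fix $T$, $K\ge1$ and an integer $\mu\ge2$. Put
$$R=R_T,\qquad M=\mu^T,\qquad \tau=(K4^R\mu^{12n+4})^{-1}.$$
We bound the probability that (9) fails for some input with $\mu_T=\mu$. By homogeneity, assume $|p|_1=1$.

*Reduction to finitely many sets.* The unit $\ell_1$-sphere in $\mathbb R^{2n}$ has a $\tau/M$-net of at most $(3M/\tau)^{2n}$ points. If (9) fails, then for some $P$ in this net the vector $x=(u_k/\eta_T)_{1-n\le k<T}$ belongs to
$$S=\{x\in[-M,M]^{T+n-1}:\operatorname{dist}_2(Px,V)\le2\tau\sqrt T\}.$$
Here $V$ is a fixed space of dimension $2n+2$ containing $V(c,c')$.

Each $\omega_k$ is the fractional part of $x_k\eta_T/\eta_k$. Neither this contraction nor reduction modulo one increases volume. So the probability that some input (7) gives $x\in S$ is at most $\operatorname{vol}S$.

*A determinant bound.* The Mahler measure $\mathfrak m$ of polynomials is multiplicative and is at least one on monic polynomials. In degree at most $j$, it satisfies $2^{-j}|p|_1\le\mathfrak m(p)\le|p|_2$ [18, Sec. 1.6].

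Let $\mathbf P$ be the matrix of $x\mapsto Px$. Its rows are the coefficient vectors of $z^j\bar p(z)$, where $\bar p(z)=\sum_ip_iz^{2n-i}$. A row minus any combination of earlier rows is the coefficient vector of $Q\bar p$ with $Q$ monic. Its Euclidean norm is therefore at least $\mathfrak m(\bar p)\ge4^{-n}$. Gram–Schmidt orthogonalization gives
$$\det(\mathbf P\mathbf P^\top)^{1/2}\ge4^{-nT}.$$

*The volume of $S$.* Describe $x\in S$ by three components:

- its projection on $\ker\mathbf P$, of dimension $2n-1$ and norm at most $2M\sqrt T$;
- the projection of $Px$ on $V$, of dimension $2n+2$ and norm at most $M\sqrt T$;
- the projection of $Px$ on $V^\perp$, of dimension $T-3n-2\ge T/2$ and norm at most $2\tau\sqrt T$.

A Euclidean ball of radius $\rho$ in $\mathbb R^j$ has volume at most $(\rho\sqrt{2\pi e/j})^j$. Hence
$$\operatorname{vol}S\le4^{nT}(4M\sqrt T)^{4n+1}(12\tau)^{T-3n-2}.$$

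*Summation.* Multiply by the size of the net and by the number of pairs $c,c'$. The failure probability is at most
$$C^T4^{RT}\mu^{(6n+1)T}\tau^{T-5n-2}\le\left(\frac{C_1}{\mu\sqrt K}\right)^T,$$
where $C,C_1$ depend only on $n$. The inequality uses $T-5n-2\ge T/2$ and $R\le T$. The sum over $\mu\ge2$ and $T\ge10n+4$ tends to zero as $K\to\infty$. ∎

**Theorem 1.** Let $\omega$ and $K$ be as in Lemma 1, and let Assumption 1 hold. There is $\sigma>0$, depending only and continuously on $\theta$, such that for every input (7), every $T\ge10n+4$ and every $\vartheta\in\mathbb R^{2n}$,
$$\sigma|\vartheta-\theta|_1\le K\Gamma_T\big[(1+|\vartheta|_1)\mathcal D_T(w)+(1+|\theta|_1)\mathcal D_T(e(\vartheta))\big].\tag{10}$$
In particular, if both distances are at most $\varepsilon$ and $K\Gamma_T\varepsilon\le\sigma/2$, then
$$|\vartheta-\theta|_1\le4K\sigma^{-1}(1+|\theta|_1)\,\Gamma_T\,\varepsilon.\tag{11}$$

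*Proof.* Let $A',B'$ be the polynomials defined by $\vartheta$. Eliminating $y$ gives, for $n<k\le T$,
$$A'(q)w_k-A(q)e_k(\vartheta)=P(q)u_k,\qquad P=A(B'-B)-(A'-A)B.$$
The polynomial $P$ is linear in $\vartheta-\theta$. If $P=0$, then $B'/A'=B/A$, and coprimeness gives $\vartheta=\theta$. Thus $|p|_1\ge\sigma|\vartheta-\theta|_1$, where $\sigma>0$ is the minimum gain of this linear map.

Let $c,c'$ be the codewords nearest to $w$ and $e(\vartheta)$. Since $A'c-Ac'\in V(c,c')$, Young's inequality bounds the left side of (9) by $\sqrt T$ times the bracket in (10). This proves (10). To obtain (11), use $|\vartheta|_1\le|\theta|_1+|\vartheta-\theta|_1$. ∎

### C. An estimation law that needs no disturbance model

Cut a vector $c\in\mathbb R^T$ into consecutive blocks of length $L$, the last possibly shorter. Let $J$ be the number of distinct blocks. Call $c$ *$\ell$-compressible* if its entries lie in $2^{-\ell}\mathbb Z\cap[-2^\ell,2^\ell]$ and, for some $L\le T$,
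$$(2\ell+2)LJ+\lceil T/L\rceil\log J\le R_TT.\tag{12}$$
The two terms count the bits in a dictionary of blocks and in the list of their indices.

Let $\mathcal C_T$ consist of zero and all $\ell$-compressible vectors with $1\le\ell\le\log T$. There are at most $T^3$ triples $(\ell,L,J)$. Hence $\#\mathcal C_T\le1+T^32^{R_TT}$, and (8) holds.

**Law 1.** Put $\Phi_T=1+\max_{k\le T}|\varphi_k|_1$, and take the grid of spacing $1/(T\Phi_T)$ in $|\vartheta|_\infty\le T$. Find the largest integer $\ell_T\in[1,\log T]$ for which the residual of some grid point, rounded to $2^{-\ell_T}\mathbb Z$, is $\ell_T$-compressible. Return such a point as $\hat\theta_T$. If there is none, return zero.

The law uses $(T\Phi_T)^{O(n)}$ arithmetic operations and does not enumerate the codebook. It is tuned so that
$$R_T\uparrow\infty,\qquad R_T^3=o(\log T),\qquad\log(1/\eta_T)=o(R_T).\tag{13}$$
For instance, one may take $R_T=(1+\log T)^{1/4}$, with $\eta_T$ constant or proportional to $1/R_T$.

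**Lemma 2.** Let $T\ge|\theta|_\infty+1$, and let $\ell\ge1$ be an integer with $1+\sup_k|w_k|\le2^\ell\le T$. Suppose that, for some $L$, the number $N=N_w(L,2^{-\ell})$ satisfies
$$\log N\le(R_T-4)L,\qquad(2\ell+3)L\,8^LN\le T.\tag{14}$$
Then $\ell_T\ge\ell$, and both $w$ and $e(\hat\theta_T)$ are within $2^{-\ell}$ of $\mathcal C_T$ in the sup-norm.

*Proof.* The residual of the grid point nearest to $\theta$ differs from $w$ by at most $1/(2T)$. Its rounding $c$ to $2^{-\ell}\mathbb Z$ therefore differs from $w$ by at most $2^{-\ell}$.

Each full block of $c$ is within $2^{1-\ell}$ of one of $N$ centers. Hence $J\le5^LN+1\le8^LN$. The left side of (12) is at most
$$(2\ell+3)LJ+\frac TL(3L+\log N)\le R_TT.$$
So $c$ is $\ell$-compressible and $\ell_T\ge\ell$. The claim for $e(\hat\theta_T)$ follows from the definition of the law. ∎

**Theorem 2.** Let Assumption 1 and (13) hold. For almost every $\omega$, Law 1 has the following properties on every trajectory with $\log\mu_T=o(R_T)$. This condition holds whenever $u$ grows at most exponentially.

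**S1)** If $\dim w<D<1/2$, then the goal (4) is achieved, and
$$|\tilde\theta_T|_1=O\big(2^{-(1/D-2)R_T}\big).$$

**S2)** If $w$ is generated by an exosystem on $\mathbb T^d$, then $|\tilde\theta_T|_1\le T^{-1/d+o(1)}$.

*Proof.* The hypotheses give $\Gamma_T=2^{(2+o(1))R_T}=T^{o(1)}$.

S1) Choose $D'\in(\dim w,D)$, and put $\ell=\lfloor(R_T-4)/D'\rfloor$ and $L=\ell^2$. For large $T$,
$$\log N\le D'\ell^3\le(R_T-4)L.$$
The left side of the second inequality in (14) is $2^{O(R_T^3)}=T^{o(1)}$. So Lemma 2 applies. Since $\Gamma_T2^{-\ell}=2^{-(1/D'-2+o(1))R_T}\to0$, the claim follows from (11).

S2) Fix $0<\beta<1/d$, and put $\ell=\lfloor\beta\log T\rfloor$ and $L=\lceil\ell/\sqrt{R_T}\rceil=o(\log T)$. By (6), for large $T$,
$$\log N\le(d\sqrt{R_T}+C)L\le(R_T-4)L,\qquad(2\ell+3)L8^LN\le T^{\beta d+o(1)}\le T.$$
Lemma 2 and (11) give $|\tilde\theta_T|_1\le T^{-\beta+o(1)}$. ∎

Uniform white noise has dimension one, and it is the kind of disturbance that instruments handle well. The two guarantees can be combined. Let $\hat\theta^{\,iv}_T$ be any other estimate, such as an IV-based DREM estimate. Project it coordinatewise on the cube with center $\hat\theta_T$ and radius $\rho_T=R_T\Gamma_T2^{-\ell_T}$. Put $\rho_T=\infty$ if $\ell_T$ is undefined.

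**Corollary 1.** Under the hypotheses of Theorem 2, the projected estimate satisfies S1 and S2. Moreover, let $w$ be any bounded sequence fixed independently of $\omega$. Then almost surely, for all large $T$, the projected estimate is at least as accurate as $\hat\theta^{\,iv}_T$ in every coordinate.

*Proof.* The proof of Theorem 2 gives the stated bounds for $\rho_T$ as well.

For the second claim, add $(w_1,\dots,w_T)$ to $\mathcal C_T$ in the analysis only. This preserves (8) and makes $\mathcal D_T(w)=0$. Whenever $\ell_T$ is defined, (10) gives $|\tilde\theta_T|_1\le C\Gamma_T2^{-\ell_T}$. As $R_T\to\infty$, the cube eventually contains $\theta$. ∎

### D. Improved convergence rates

A *model class* is a set of exosystems on one torus $\mathbb T^d$ that is bounded in the sup-norm and has a common Lipschitz constant $\lambda$. Let $H(\varepsilon)$ be the logarithm of the size of its smallest $\varepsilon$-net. Fix a countable list of model classes that contains the following.

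- All classes $\mathcal E(d,s,\Lambda)$. For these, $H(\varepsilon)=O(\varepsilon^{-d/s})$ [19].
- All classes obtained in Remark 2 from polynomial equations with polynomial outputs, with a given $d$ and an integer bound on the degrees and on all coefficients, including those of $G$. Here $(F,\psi)$ depends smoothly on finitely many bounded parameters, so $H(\varepsilon)=O(\log(1/\varepsilon))$.

For each class and each $\varepsilon=2^{-\ell}$, fix a smallest $\varepsilon$-net. Form all sequences $(\bar\psi(x_k))_{k\le T}$ such that $(\bar F,\bar\psi)$ lies in the net, the $x_k$ lie on the $\varepsilon$-grid of $\mathbb T^d$, and
$$\operatorname{dist}\big(x_{k+1},\,x_k+\bar F(x_k)\big)\le(\lambda+2)\varepsilon.\tag{15}$$
This is the orbit coding used in state estimation at finite bit rates [20]. Let $\mathcal C_T$ be the union of $\{0\}$ with those of these sets that come from the first $T$ classes, have $1\le\ell\le T^2$, and contain at most $2^{R_TT}$ elements. Then (8) holds.

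**Law 2.** Return any minimizer $\hat\theta_T$ of $\mathcal D_T(e(\vartheta))$ over $\vartheta\in\mathbb R^{2n}$.

This requires finitely many, but exponentially many, least-squares fits.

**Theorem 3.** Let Assumption 1 hold, the step be constant, and $u$ be bounded. Suppose $w$ is generated by a member of a listed class, and $R_T\ge2d\log(2\lambda+5)$ for large $T$. For almost every $\omega$, Law 2 has the following properties.

**S1)** For $\mathcal E(d,s,\Lambda)$ and $R_T=o(\log T)$,
$$|\tilde\theta_T|_1=O(4^{R_T}T^{-s/d}).$$

**S2)** If $H(\varepsilon)=O(\log(1/\varepsilon))$, then $|\tilde\theta_T|_1=O(2^{-\beta R_TT})$ for some $\beta>0$.

The bounds are uniform over the class, over inputs with a common bound, and over compact sets of parameters satisfying Assumption 1.

*Proof.* Round the true states $\xi_k$ to grid points $x_k$, and take $(\bar F,\bar\psi)$ within $\varepsilon$ of $(F,\psi)$. Then (15) holds and $|\bar\psi(x_k)-w_k|\le(\lambda+1)\varepsilon$.

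Under (15), a state has at most $(2\lambda+5)^d$ successors. So the logarithm of the number of sequences is at most
$$H(\varepsilon)+d\ell+Td\log(2\lambda+5).$$
For large $T$, it follows that $\mathcal D_T(w)\le(\lambda+1)2^{-\ell}$ whenever $H(2^{-\ell})+d\ell\le R_TT/2$. By minimality, $\mathcal D_T(e(\hat\theta_T))\le\mathcal D_T(w)$.

In S1, choose $\ell$ with $2^{-\ell}\asymp T^{-s/d}$. In S2, choose $\ell=\lfloor2\beta R_TT\rfloor$ with $\beta$ small. Then apply (11) with $\Gamma_T=O(4^{R_T})$. ∎

A sufficiently large constant budget gives the order $T^{-s/d}$. A budget that tends to infinity, however slowly, serves all listed classes at once. In particular, one law converges exponentially under multiharmonic, Van der Pol and Lorenz disturbances, without being told which is present.

**Remark 3.** Take a sufficiently large constant budget $R$ and a constant step $\eta$. Add to $w$ an arbitrary sequence of sufficiently small amplitude $\varepsilon_0$. The same proof gives $\limsup_T|\tilde\theta_T|_1\le C4^R\varepsilon_0/\eta$.

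### E. Sharpness of the threshold and the rates

A *scheme* is any deterministic causal rule that produces estimates and inputs with $|u_k|\le U$. It may use feedback and need not have the form (7). A randomized rule with a fixed seed is a scheme.

Let $\theta^\delta$ be obtained from $\theta$ by adding $\delta>0$ to $b_1$. If $\theta$ satisfies Assumption 1, so does $\theta^\delta$ for small $\delta$.

**Theorem 4.** Fix any scheme and any $\theta$ satisfying Assumption 1.

**S1)** For every small $\delta$, the goal (4) fails for $\theta$ or $\theta^\delta$ under a bounded disturbance of dimension at most $1/2$.

**S2)** There is $\beta=\beta(d,s,U)>0$ with the following property. For every large $T$ and $\delta=2\beta T^{-s/d}$, some disturbance generated in $\mathcal E(d,s,1)$ gives $|\tilde\theta_T|_1\ge\beta T^{-s/d}$ for $\theta$ or $\theta^\delta$.

**S3)** Let $R\ge2$ be an integer, let $\varepsilon$ be small, and put $\delta=4^R\varepsilon/(16U)$. There is an alphabet of at most $2^R$ values such that, for each $T$, some disturbance within $\varepsilon$ of this alphabet gives $|\tilde\theta_T|_1\ge4^R\varepsilon/(32U)$ for $\theta$ or $\theta^\delta$.

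*Proof.* Suppose that
$$w_k-w'_k=\delta u_{k-1}.\tag{16}$$
By induction, $(\theta,w)$ and $(\theta^\delta,w')$ produce the same data from the same initial records. The estimates coincide, so one of the two errors is at least $\delta/2$. It remains to split $\delta u$ suitably.

S1) Put $w_k=0$ for even $k$ and $w'_k=0$ for odd $k$, and determine the other entries by (16). Both dimensions are at most $1/2$ by Proposition 2.

S2) Run the scheme with $(\theta,0)$. Take a badly approximable vector $\alpha\in[0,1)^d$, so that $\operatorname{dist}(j\alpha,\mathbb Z^d)\ge C^{-1}j^{-1/d}$ for all $j\ge1$ [21]. The points $k\alpha$, $1\le k\le T$, are centers of disjoint balls of radius $\rho\asymp T^{-1/d}$.

Let $\chi$ be a smooth function supported in the unit ball, with $\chi(0)=1$. On $\mathbb T^d$, define
$$F\equiv\alpha,\qquad\psi(\xi)=-\delta\sum_{k=1}^Tu_{k-1}\,\chi\big((\xi-k\alpha)/\rho\big).$$
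The $C^s$ norm of $\psi$ is at most $C\delta U\rho^{-s}$, which is at most one for small $\beta$. The sequences $w=0$ and $w'_k=\psi(k\alpha)$ satisfy (16) for $k\le T$.

S3) Let $m=2^{R-2}$, so that $|\delta u_{k-1}/\varepsilon|\le m^2$. Write the integer nearest to $\delta u_{k-1}/\varepsilon$ as $mj_k+i_k$, where $0\le i_k<m$ and $|j_k|\le m$. Put $w'_k=-\varepsilon i_k$ and define $w_k$ by (16). Then $|w_k-\varepsilon mj_k|\le\varepsilon/2$. The values $-\varepsilon i$ and $\varepsilon mj$ number at most $3m+1\le2^R$. ∎

By Theorems 2 and 4, **a scheme that is exact for all plants satisfying Assumption 1 and all disturbances with $\dim w\le D$ exists if and only if $D<1/2$.** By Theorems 3 and 4, the optimal worst-case error over $\mathcal E(d,s,\Lambda)$ and a small neighborhood of $\theta$ has exact order $T^{-s/d}$. Statement S3 shows that the factor $4^{R_T}$ in (11) has the right order.

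### F. Extension to indirect adaptive control

Let $\kappa(\vartheta)\in\mathbb R^{2n}$ be a design rule that is defined near $\theta$ and continuous at $\theta$. Suppose that the feedback $u_k=\kappa(\theta)^\top\varphi_k$ is exponentially stabilizing.

Pole placement provides one such rule for all coprime plants. For example, solve $A\mathcal L+B\mathcal Q=1$ with degrees at most $n$, $\mathcal L(0)=1$ and $\mathcal Q(0)=0$, and use $\mathcal Lu=-\mathcal Qy$.

For a bounded reference $r_k$, apply (7) to
$$v_k=\kappa_k^\top\varphi_k+r_k.\tag{17}$$
Here $\kappa_k=\kappa(\hat\theta_k)$ if this vector is defined and has $\ell_1$ norm at most $R_k$. Otherwise $\kappa_k=0$.

**Theorem 5.** Let Assumption 1 and (13) hold, and let $\dim w<1/2$. For almost every $\omega$, Law 1 with (17) achieves (4) and keeps $u_k,y_k$ bounded. If also $\eta_k\to0$, then
$$u_k-u^*_k\to0,\qquad y_k-y^*_k\to0,$$
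where $(u^*,y^*)$ is any trajectory with the ideal gain $\kappa(\theta)$, no quantizer, and the same sequences $r,w$.

*Proof.* The gain restriction gives $1+|\varphi_{k+1}|_1\le CR_k(1+|\varphi_k|_1)$. Hence $\max_{k<T}|u_k|\le(CR_T)^T$, and $\mu_T=O(R_T)$ by (13). Theorem 2 therefore applies before stability is known. It gives $\hat\theta_k\to\theta$, and so $\kappa_k\to\kappa(\theta)$.

The state $\varphi_k$ obeys a linear recursion with bounded forcing, whose matrix converges to a Schur matrix. It is therefore bounded. Finally, $\varphi_k-\varphi^*_k$ obeys the limiting stable recursion with forcing of size $O(|\kappa_k-\kappa(\theta)|_1+\eta_k)$. ∎

### G. Extension to polynomial plants

Consider
$$y_k=\Pi(y_{k-1},\dots,y_{k-n})^\top a+bu_{k-1}+w_k,\qquad b\ne0,\tag{18}$$
where $\Pi$ is a known vector of distinct nonconstant monomials of degree at most $m$. Put $\theta=(a,b)$ and $\gamma=m(n+1)$. Law 1 and Lemma 2 apply to this regression without change.

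**Theorem 6.** Let (13) hold with a constant step $\eta$. For almost every $\omega$, Law 1 achieves (4) on every bounded trajectory of (18), (7) with $\dim w<1/(2\gamma)$. If $w$ is generated by an exosystem on $\mathbb T^d$, then $|\tilde\theta_T|_1\le T^{-1/d+o(1)}$.

*Proof.* Let $Y_k=(y_k,\dots,y_{k-n})$. Let $\mathcal P$ be the space of polynomials in $Y_k$ spanned by $y_k$ and the entries of $\Pi$, normed by the coefficients.

We use the Remez inequality of [22]. If $E$ is a subset of positive measure of a cube $Q\subset\mathbb R^{n+1}$ and $\deg p\le m$, then
$$\sup_Q|p|\le\big(4(n+1)\operatorname{vol}Q/\operatorname{vol}E\big)^m\sup_E|p|.$$
Elements of $\mathcal P$ have no constant term. Hence, uniformly over unit $p\in\mathcal P$ and $z\in\mathbb R$,
$$\operatorname{vol}\{Y\in Q:|p(Y)-z|\le t\}\le Ct^{1/m}.\tag{19}$$

Fix an integer $M$, and put $\tau=(K4^{R_T})^{-\gamma}$ with $K\ge1$. Call $\omega$ *bad at time $T$* if there exist a trajectory of (18), (7), a unit $p\in\mathcal P$, and $c,c'\in\mathcal C_T$ such that:

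- $|\theta|_1$, $1/|b|$ and all $|y_k|$, $k\le T$, are at most $M$;
- $|w-c|_\infty\le\tau$;
- $(p(Y_k))_{k\le T}$ is within $\tau$, in the sup-norm, of some $z\in\operatorname{span}(c,c')$.

We bound the probability of this event, with constants that do not depend on $K$. There are at most $4^{(R_T+2)T}$ pairs $c,c'$. Given a pair, the bounded objects $\theta,p,z$ can be specified to accuracy $\tau$ in at most $(C/\tau)^C$ ways.

Round $y$ to the $\tau$-grid. The groups $Y_{n+1},Y_{2(n+1)},\dots$ are disjoint. By (19), each has at most $C\tau^{1/m-n-1}$ possible rounded values. At most $2n$ coordinates remain, so there are at most $C^T\tau^{-T+T/\gamma-C}$ rounded outputs.

Given all these choices, (18) determines each of $u_0,\dots,u_{T-1}$ to accuracy $C\tau$. By (7), this has probability at most $(C\tau/\eta)^T$. The total probability is at most
$$C^T4^{R_TT}\tau^{T/\gamma-C}\le K^{\gamma C}(C_1/K)^T.$$
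Take $K=2C_1$. By the Borel–Cantelli lemma, almost every $\omega$ is bad only finitely often, for every $M$.

Now choose $\ell$ as in the proof of Theorem 2, taking $\dim w<D'<1/(2\gamma)$ in the first case. In both cases $\varepsilon=2^{-\ell}$ satisfies $\varepsilon/\tau\to0$. Lemma 2 gives codewords $c,c'$ within $\varepsilon$ of $w$ and $e(\hat\theta_T)$. Writing $\hat\theta_T=(a',b')$, we have
$$be_k(\hat\theta_T)-b'w_k=(b-b')y_k-\Pi^\top(ba'-b'a)=:p(Y_k).$$
Since $b\ne0$, the polynomial $p$ is an injective linear function of $\tilde\theta_T$. Thus $|p|_1\ge\sigma|\tilde\theta_T|_1$ for some $\sigma>0$.

If $p\ne0$, then $(p(Y_k)/|p|_1)_{k\le T}$ is within $(|b|+|b'|)\varepsilon/|p|_1$ of $\operatorname{span}(c,c')$. For large $T$, $\omega$ is not bad, so this quantity exceeds $\tau$. Therefore
$$\sigma\tau|\tilde\theta_T|_1\le(2|b|+|\tilde\theta_T|_1)\varepsilon.$$
Hence $|\tilde\theta_T|_1=O(\varepsilon/\tau)$, which proves both claims. ∎

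## V. Illustrative Example

Consider a first-order plant with a relay-type loss in the actuator:
$$\dot y=-y+u+f,\qquad f=-0.1\operatorname{sign}u.$$
With $\nu=0$, we have $a_1=-e^{-h}$, $b_1=1-e^{-h}$ and $w_k=-0.1\,b_1\operatorname{sign}u_{k-1}$. Take $v_k=0$ and $\eta_k=1$. For random $\omega$, the inputs are independent and uniform on $[-1/2,1/2]$.

Since $\mathbb E|u_k|/\mathbb Eu_k^2=3$, the sequence $w_k+0.3\,b_1u_{k-1}$ is uncorrelated with every input sample. Take unit weights in (5) and any instrument obtained by stable linear filtering of $u$, with a nonsingular limiting matrix. The IV estimate converges almost surely to $(a_1,\,0.7\,b_1)$. A 30% gain error remains although the probing is random.

The disturbance takes two values, so $\dim w=0$ and Law 1 converges to $(a_1,b_1)$. The reason is visible in the residual at $\vartheta=(a_1,b')$:
$$e_k(\vartheta)=(b_1-b')u_{k-1}-0.1\,b_1\operatorname{sign}u_{k-1}.$$
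For $b'=b_1$, it costs one bit per sample at every precision. For $b'\ne b_1$, it fills intervals, and its cost grows with the precision. By Proposition 2, convergence persists if a Lorenz signal and a bounded signal confined to 40% of the Nyquist band are added to $w$.

## VI. Conclusion and Further Research

For coprime sampled plants of known order, exact identification does not require independence of the disturbance. With a dithered input of at most exponential growth, it suffices that the disturbance be bounded and have dimension below $1/2$. This threshold is sharp, as is the rate $T^{-s/d}$ for smooth exosystems.

Unlike the law of [1], both laws here use sampled data and store the whole record. The dither is shown to work almost everywhere but is not given explicitly. The remaining problems are to: *i)* find a recursive implementation and an explicit dither; *ii)* attain $T^{-s/d}$ in polynomial time; *iii)* determine the sharp threshold for polynomial plants, for which Theorem 6 gives only a sufficient condition.
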